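# Exact $S$-derivative of the solution mapping for convex parametric vector equilibrium problems with obstacle-type constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex parametric vector equilibrium problems with finitely many criteria in reflexive Banach spaces. The first-order data are directionally differentiable. The constraint system is nondegenerate, has a derivative of finite corank, and is built on a *stably polyhedric* set. We show that sets defined by pointwise bounds in Lebesgue and first-order Sobolev spaces are stably polyhedric. Under an error bound for a first-order residual, we obtain an exact formula for the $S$-derivative of the solution mapping in every nonzero direction. For strongly monotone problems the error bound is automatic and the zero direction is also covered. This extends the Mignot–Haraux theorem on such sets to vector problems, with no assumption on the scalarizing weights. Examples show that the formula can fail if the set is only polyhedric at the reference point, or if the criterion space is infinite-dimensional.

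**MSC:** 49K40; 49J40; 49J53; 90C29; 90C31

**Keywords:** Parametric vector equilibrium problems; Solution mapping; $S$-derivative; Polyhedricity; Obstacle constraints; Sensitivity analysis

## 1 Introduction

Sensitivity analysis describes, to first order, how the solutions of a problem respond to a change in its data. A vector problem usually has a continuum of solutions, so this description requires derivatives of set-valued mappings.

Tanino [1] used the contingent derivative for this purpose. Shi [2] introduced the $TP$-derivative, which Chuong [3] studied under the name $S$-derivative. For weak vector equilibrium problems, Li and Li [4] differentiated the solution mapping through a set-valued gap function. Deng and Zhao [5] took the same route with the $S$-derivative. Their result on solution mappings [5, Theorem 5.1, Corollaries 5.1 and 5.2] gives an inner and an outer estimate in Euclidean spaces. Its hypotheses include:

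- Robinson metric regularity with respect to the gap function;
- the Lipschitz-like property of the gap function;
- the condition $D^SK(\bar p,\bar y)(0)=\{0\}$ on the constraint mapping.

The first can fail for strongly convex quadratic problems (Example 5.1). The last forces the feasible set $K(\bar p)$ to be a single point (Remark 2.1).

Other finite-dimensional results use related hypotheses. In vector optimization, Luc, Soleimani-damaneh, and Zamani [6] differentiate the efficient solution mapping under an injectivity condition. Recently, Bao and Cao [7] obtained exact second-order formulas under a value-to-decision error bound, which is a form of the first hypothesis above. For optimality systems, exact graphical derivatives are available from Gfrerer and Mordukhovich [8] and from the calculus of Benko [9]. The latter rests on (fuzzy) inner calmness\*, which provides multipliers that vary at a linear rate.

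For scalar variational inequalities in Hilbert spaces, Mignot [10] and Haraux [11] computed the derivative of the solution when the feasible set is polyhedric; see [12] for a more general theory. Wachsmuth [13, 14] introduced $n$-polyhedricity and verified it for sets with pointwise bounds. We know of no counterpart of the Mignot–Haraux theorem for vector problems. It does not follow by scalarization, because a displacement of order $t$ of the solution can require a change of the weight that is much larger than $t$. This happens with two quadratic criteria on $L^2_+$ (Example 5.1).

In this paper we prove such a counterpart. The main tool is a stable form of $n$-polyhedricity. It provides test directions on which the linearized criteria take exactly prescribed values, so the speed of the weights plays no role. Theorem 5.1 replaces the two estimates of [5] by an equality in terms of the data, and it uses none of the three hypotheses above. It needs an error bound for a first-order residual and, in the zero direction, boundedness of the solution sets. Both are automatic under strong monotonicity. The ordering cone need not be polyhedral, and the reference solution need not be properly efficient.

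Unlike [5], we assume convexity and a nondegenerate, stably polyhedric constraint system; see (A1)–(A4). We claim no novelty for the contingent derivative when the spaces are Euclidean and the ordering cone and constraint set are polyhedral, a case within reach of the known calculus.

Section 2 describes the problem and its residual mapping. Section 3 treats stable polyhedricity. In Sect. 4 we differentiate the residual mapping. Section 5 contains the main theorem, sufficient conditions for the error bound, and examples.

## 2 Preliminaries

Let $P$ be a normed space, $X$ a reflexive Banach space, $Z$ a Banach space, and $Y=\mathbb R^m$. All limits and closures are taken in norm. Let $C\subset Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. With $C^*$ the positive dual cone, put
$$\Lambda=\{\lambda\in C^*\mid\langle\lambda,e\rangle=1\},\qquad \Lambda_+=\Lambda\cap\operatorname{int}C^*.$$
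The set $\Lambda$ is compact, and $\Lambda_+$ is dense in it.

For a closed convex set $\Theta$ and $z\in\Theta$, the radial, tangent, and normal cones are
$$R_\Theta(z)=\mathbb R_+(\Theta-z),\qquad T_\Theta(z)=\operatorname{cl}R_\Theta(z),\qquad N_\Theta(z)=T_\Theta(z)^\circ,$$
where $^\circ$ denotes the negative polar. For a sequence of sets, $\liminf I_n$ is the closed set $\{w\mid\operatorname{dist}(w,I_n)\to0\}$.

**Definition 2.1** ([2, 3, 15, 16]) Let $\Phi$ be a set-valued mapping between normed spaces, and let $\bar x\in\Phi(\bar p)$.

(i) The contingent derivative $D\Phi(\bar p,\bar x)(p)$ consists of all $u$ for which there are $t_n\downarrow0$ and $(p_n,u_n)\to(p,u)$ with $\bar x+t_nu_n\in\Phi(\bar p+t_np_n)$ for large $n$.

(ii) $\Phi$ is proto-differentiable at $(\bar p,\bar x)$ if, for each such pair $(p,u)$, the sequence $t_n\downarrow0$ can be prescribed. It is semi-differentiable if $p_n\to p$ can be prescribed as well.

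(iii) The $S$-derivative $D^S\Phi(\bar p,\bar x)(p)$ consists of all $u$ for which there are $\tau_n\ge0$, $p_n\to\bar p$, and $x_n\in\Phi(p_n)$ with $\tau_n(p_n-\bar p,x_n-\bar x)\to(p,u)$.

We call $\Phi$ bounded near $\bar p$ if it maps some neighborhood of $\bar p$ into a bounded set.

**Lemma 2.1** *One has $D^S\Phi(\bar p,\bar x)(p)=D\Phi(\bar p,\bar x)(p)$ for $p\ne0$. If $\Phi$ is bounded near $\bar p$, then*
$$D^S\Phi(\bar p,\bar x)(0)=D\Phi(\bar p,\bar x)(0)\cup\mathbb R_+(\Phi^\sharp-\bar x),\qquad \Phi^\sharp:=\{x\mid(\bar p,x)\in\operatorname{cl}\operatorname{gph}\Phi\}.$$

*Proof* The inclusions $\supset$ follow by taking $\tau_n=1/t_n$ or $\tau_n$ constant. Conversely, take sequences as in Definition 2.1(iii). We may assume $\tau_n\to\tau\in[0,\infty]$. If $\tau=\infty$, then $u\in D\Phi(\bar p,\bar x)(p)$. Otherwise $p=0$. If $0<\tau<\infty$, then $x_n\to\bar x+u/\tau\in\Phi^\sharp$. If $\tau=0$, boundedness gives $u=0$. $\square$

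**Remark 2.1** Constant sequences show that $D^SK(\bar p,\bar y)(0)\supset K(\bar p)-\bar y$ for any mapping $K$. Hence condition (7) of [5] implies $K(\bar p)=\{\bar y\}$.

Let $f:P\times X\times X\to Y$ and $g:P\times X\to Z$, let $\Theta\subset Z$ be closed and convex, and set
$$K(p)=\{x\in X\mid g(p,x)\in\Theta\}.$$
The solution mapping of the parametric vector equilibrium problem is
$$E(p)=\{x\in K(p)\mid f(p,x,y)\notin-C\setminus\{0\}\ \ \forall y\in K(p)\}.$$
Replacing $C\setminus\{0\}$ by $\operatorname{int}C$ defines the weak solution mapping $E_w\supset E$. The gap function $V(p,x)$ of [5] is the set of $C$-minimal points of $f(p,x,K(p))\cup\{0\}$.

We fix $\bar p\in P$ and assume the following throughout.

**(A1)** $f(p,x,x)=0$. The mapping $f(p,x,\cdot)$ is continuous, $C$-convex, and Gâteaux differentiable at $x$. Its derivative $F(p,x):X\to Y$ at $x$ depends continuously on $(p,x)$.

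**(A2)** Each $K(p)$ is convex. The mapping $g$ and its partial Fréchet derivative $J=\nabla_xg$ are continuous. For every $x\in K(\bar p)$, one has $J(\bar p,x)X-R_\Theta(g(\bar p,x))=Z$.

Assumption (A1) covers vector variational inequalities, where $f(p,x,y)=F(p,x)(y-x)$. It also covers smooth convex vector optimization, where $f(p,x,y)=\varphi(p,y)-\varphi(p,x)$.

We use Robinson's stability theorem in the following form.

**Lemma 2.2** ([17], [18, Theorem 2.87]) *Let $\Theta'\subset Z$ be closed and convex, let $g(\bar p,\hat x)\in\Theta'$, and suppose $J(\bar p,\hat x)X-R_{\Theta'}(g(\bar p,\hat x))=Z$. Then there is $c>0$ such that, for $(p,x,w)$ near $(\bar p,\hat x,0)$,*
$$\operatorname{dist}\big(x,\{x'\mid g(p,x')+w\in\Theta'\}\big)\le c\operatorname{dist}(g(p,x)+w,\Theta').$$

Taking $\Theta'=\Theta$ shows that $K$ is lower semicontinuous at $\bar p$. Moreover, for $\hat x\in K(\bar p)$ and $(p,x)\in\operatorname{gph}K$ near $(\bar p,\hat x)$,
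$$N_{K(p)}(x)=J(p,x)^*N_\Theta(g(p,x)),\qquad \|\zeta\|\le c\|J(p,x)^*\zeta\|\quad\forall\zeta\in N_\Theta(g(p,x)).\tag{1}$$
The equality is the multiplier rule [18, Theorem 3.9], since the constraint qualification persists at nearby points. For the inequality, take a unit vector $w$ and a small $s>0$. Lemma 2.2 gives $x_s$ with $g(p,x_s)+sw\in\Theta$ and $\|x_s-x\|\le cs+s^2$. Testing $\zeta$ at this point of $\Theta$ yields $s\langle\zeta,w\rangle\le cs\|J(p,x)^*\zeta\|+o(s)$.

In place of $V$ we use the *residual mapping*
$$Q(p,x)=F(p,x)^*\Lambda+N_{K(p)}(x)\quad\text{for }x\in K(p),$$
with $Q(p,x)=\emptyset$ otherwise. We define $Q_+$ in the same way with $\Lambda_+$, so $Q_+(p,x)$ is dense in $Q(p,x)$. We call $\lambda\in\Lambda$ a *weight* of $(p,x,\xi)\in\operatorname{gph}Q$ if $\xi-F(p,x)^*\lambda\in N_{K(p)}(x)$. The set of weights of $(\bar p,x,0)$ is denoted by $\Lambda(x)$.

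**Proposition 2.1**

(i) *$x\in E_w(p)$ if and only if $0\in Q(p,x)$. If $0\in Q_+(p,x)$, then $x\in E(p)$.*

(ii) *Suppose that $(p_n,x_n,\xi_n)\in\operatorname{gph}Q$ converge to $(\bar p,\hat x,0)$ and have weights $\lambda_n\to\lambda$. Then $\hat x\in E_w(\bar p)$ and $\lambda\in\Lambda(\hat x)$.*

*Proof* (i) Let $x\in K(p)$. By (A1), the inclusion $-F(p,x)^*\lambda\in N_{K(p)}(x)$ is equivalent to $\langle\lambda,f(p,x,y)\rangle\ge0$ for all $y\in K(p)$. This implies $x\in E_w(p)$ if $\lambda\in\Lambda$, and $x\in E(p)$ if $\lambda\in\Lambda_+$. Conversely, if $x\in E_w(p)$, separating the convex set $f(p,x,K(p))+C$ from $-\operatorname{int}C$ gives such a $\lambda\in\Lambda$.

(ii) Continuity of $g$ gives $\hat x\in K(\bar p)$. For $y\in K(\bar p)$, choose $y_n\in K(p_n)$ with $y_n\to y$, and pass to the limit in $\langle\xi_n-F(p_n,x_n)^*\lambda_n,y_n-x_n\rangle\le0$. $\square$

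## 3 Stable polyhedricity of constraint sets for parametric vector equilibrium problems

In this section we introduce the property of $\Theta$ on which the formulas depend, and we verify it for obstacle-type sets.

**Definition 3.1** A closed convex set $\Theta\subset Z$ is *stably polyhedric* at $\bar z\in\Theta$ if the following holds. Whenever $z_n\to\bar z$ in $\Theta$, $w\in\liminf T_\Theta(z_n)$, and $L$ is a bounded linear operator of finite rank on $Z$, there are $w_n\to w$ such that
$$w_n\in R_\Theta(z_n),\qquad Lw_n=Lw\qquad\text{for all large }n.$$

Taking $z_n\equiv\bar z$ gives
$$T_\Theta(\bar z)\cap\ker L=\operatorname{cl}\big(R_\Theta(\bar z)\cap\ker L\big).\tag{2}$$
The validity of (2) for all $L$ of rank at most $n$ is Wachsmuth's $n$-polyhedricity [13]. The additional requirement in Definition 3.1 is that the base point may move.

**Lemma 3.1** *Let $I\subset Z$ be convex and symmetric about $b\in I$. Let $I_n\subset I$ be convex sets with $I\subset\liminf I_n$, and let $L$ be a bounded linear operator of finite rank. Then there are $b_n\to b$ with $b_n\in I_n$ and $Lb_n=Lb$ for large $n$.*

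*Proof* After a translation, $b=0$. Put $H=\operatorname{span}L(I)$, and choose $c_n\in I_n$ with $c_n\to0$. If $H=\{0\}$, take $b_n=c_n$.

Otherwise choose $a_1,\dots,a_k\in I$ whose images form a basis of $H$, and choose $a_{i,n}^\pm\in I_n$ converging to $\pm a_i$. The vectors $La^\pm_{i,n}$ lie in $H$ because $I_n\subset I$, and they converge to $\pm La_i$. Hence, for large $n$, their convex hull contains a closed ball of $H$ about $0$ with a fixed radius $\delta>0$.

Put $\varepsilon_n=\|Lc_n\|$. If $\varepsilon_n=0$, take $b_n=c_n$. If not, choose $a_n'\in\operatorname{conv}\{a^\pm_{i,n}\}$ with $La'_n=-\delta Lc_n/\varepsilon_n$, and set
$$b_n=\frac{\delta c_n+\varepsilon_na'_n}{\delta+\varepsilon_n}.$$
Then $b_n\in I_n$ and $Lb_n=0$. Since $\{a_n'\}$ is bounded and $\varepsilon_n\to0$, we have $b_n\to0$. $\square$

The next proof combines Lemma 3.1 with lattice truncation, a device used for polyhedricity in [10, 11, 13].

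**Theorem 3.1** *Let the Banach space $Z$ be a vector lattice whose lattice operations are continuous. Let $\Theta\subset Z$ be closed and convex, and suppose that it contains the order interval $[z\wedge z',z\vee z']$ for all $z,z'\in\Theta$. Then $\Theta$ is stably polyhedric at each of its points.*

*Proof* The hypothesis shows that $w'\in R_\Theta(z)$ implies $[w'\wedge0,w'\vee0]\subset R_\Theta(z)$. Let $z_n$, $w$, and $L$ be as in Definition 3.1, and choose $w_n'\in R_\Theta(z_n)$ with $w_n'\to w$. Put
$$I=[w\wedge0,w\vee0],\qquad I_n=I\cap R_\Theta(z_n).$$
Since $(w\wedge0)+(w\vee0)=w$, the set $I$ is symmetric about $w/2$. For $a\in I$, define
$$a_n=\big(a\vee(w_n'\wedge0)\big)\wedge(w_n'\vee0).$$
Then $a_n\in[w_n'\wedge0,w_n'\vee0]$ and $a\wedge0\le a_n\le a\vee0$, so $a_n\in I_n$. Continuity of the lattice operations gives $a_n\to a$. Thus $I\subset\liminf I_n$. Apply Lemma 3.1 with $b=w/2$, and take $w_n=2b_n$. $\square$

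**Proposition 3.1** *Stable polyhedricity is preserved by finite products and by intersections with finitely many closed half-spaces. In particular, polyhedra are stably polyhedric.*

*Proof* For a product, apply the definition in each factor to the restriction of $L$.

Let $\Theta'=\{z\in\Theta\mid\ell(z)\le\beta\}$, let $z_n\to\bar z$ in $\Theta'$, and let $w\in\liminf T_{\Theta'}(z_n)$. Applying the definition for $\Theta$ to $(L,\ell)$ gives $w_n\in R_\Theta(z_n)$ with $w_n\to w$, $Lw_n=Lw$, and $\ell(w_n)=\ell(w)$. Either $\ell(w)\le0$, or $\ell(z_n)<\beta$ for all large $n$. In both cases $w_n\in R_{\Theta'}(z_n)$ for large $n$. Induction handles several half-spaces, and $Z$ itself is stably polyhedric. $\square$

**Example 3.1** Theorem 3.1 applies to every nonempty set $\{z\mid\psi_0\le z\le\psi_1\text{ a.e.}\}$ in $L^q(\Omega)$, $W^{1,q}(\Omega)$, or $W_0^{1,q}(\Omega)$, where $1<q<\infty$. The obstacles $\psi_0,\psi_1$ may be arbitrary measurable functions with values in $[-\infty,\infty]$. By Proposition 3.1, finitely many continuous linear equalities and inequalities may be added without any constraint qualification.

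## 4 $S$-derivative of the residual mapping for parametric vector equilibrium problems

In this section we compute the derivative of $Q$. Fix $\bar x\in E(\bar p)$ and write
$$A=F(\bar p,\bar x),\quad B=J(\bar p,\bar x),\quad\bar z=g(\bar p,\bar x),\quad T=T_\Theta(\bar z),\quad N=N_\Theta(\bar z).$$
We need two assumptions at this point.

**(A3)** $F$, $g$, and $J$ are Hadamard directionally differentiable at $(\bar p,\bar x)$. That is, the limit
$$F'(p,u)=\lim_{t\downarrow0,\ (p',u')\to(p,u)}\frac{F(\bar p+tp',\bar x+tu')-F(\bar p,\bar x)}t$$
exists for all $(p,u)$, and likewise $g'(p,u)$ and $J'(p,u)$.

**(A4)** $\Theta$ is stably polyhedric at $\bar z$, the range $BX$ has finite codimension in $Z$, and $BX+(T\cap-T)=Z$.

The last equality is the usual nondegeneracy condition. Both requirements on $B$ hold when $B$ is onto, for instance when $K(p)=\psi(p)+\Theta$. They also allow finitely many further smooth convex inequalities whose active gradients are linearly independent on the lineality space of the tangent cone of the obstacle set. Recall that the range of a bounded operator between Banach spaces is closed if it has finite codimension.

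**Lemma 4.1** *Assume (A4). Let $t_n\downarrow0$, $v_n\to v$, and $z_n=\bar z+t_nv_n\in\Theta$. If $d\in X$ satisfies $Bd\in\operatorname{cl}(T+\mathbb Rv)$, then there are $d_n\to d$ such that*
$$Ad_n=Ad,\qquad Bd_n\in R_\Theta(z_n)\qquad\text{for large }n.$$

*Proof* The set $\liminf T_\Theta(z_n)$ is a closed convex cone. It contains $z-\bar z=\lim(z-z_n)$ for every $z\in\Theta$, and it contains $-v=\lim(\bar z-z_n)/t_n$. Since $v\in T$, it contains $\operatorname{cl}(T+\mathbb Rv)$, and hence $Bd$.

The range $\mathcal R$ of $(A,B):X\to Y\times Z$ has finite codimension, because $\dim Y<\infty$. Let $Lw$ be the class of $(0,w)$ in $(Y\times Z)/\mathcal R$. Definition 3.1 gives $w_n\in R_\Theta(z_n)$ with $w_n\to Bd$ and $(0,w_n-Bd)\in\mathcal R$. By the open mapping theorem, there are $r_n\to0$ with $(Ar_n,Br_n)=(0,w_n-Bd)$. Take $d_n=d+r_n$. $\square$

For $(p,u)\in P\times X$, put $v=g'(p,u)$. By Lemma 2.2, $u\in DK(\bar p,\bar x)(p)$ if and only if $v\in T$. In this case define
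$$\begin{aligned}
M(p,u)&=\{(\lambda,\zeta)\in\Lambda\times N\mid A^*\lambda+B^*\zeta=0,\ \langle\zeta,v\rangle=0\},\\
\Gamma(p,u)&=\{d\in X\mid Ad\in-C,\ Bd\in\operatorname{cl}(T+\mathbb Rv)\}.
\end{aligned}$$
If $v\notin T$, put $M(p,u)=\emptyset$.

**Theorem 4.1** *Assume (A1)–(A4). For all $(p,u)\in P\times X$,*
$$DQ(\bar p,\bar x,0)(p,u)=\bigcup_{(\lambda,\zeta)\in M(p,u)}\big(F'(p,u)^*\lambda+J'(p,u)^*\zeta+\Gamma(p,u)^\circ\big).\tag{3}$$
*This set equals $D^SQ(\bar p,\bar x,0)(p,u)$ when $(p,u)\ne0$. Moreover, for each $\xi$ in this set and all sequences $t_n\downarrow0$ and $p_n\to p$, there are $(u_n,\xi_n)\to(u,\xi)$ such that*
$$t_n\xi_n\in Q_+(\bar p+t_np_n,\bar x+t_nu_n)\quad\text{for large }n.\tag{4}$$

*Proof* We write $F_n$, $J_n$, and $z_n$ for the values of $F$, $J$, and $g$ at $(\bar p+t_np_n,\bar x+t_nu_n)$.

We first prove the inclusion $\subset$. Let $\xi$ belong to the left side of (3). By (1), there are $t_n\downarrow0$ and $(p_n,u_n,\xi_n)\to(p,u,\xi)$ such that $z_n\in\Theta$ and
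$$t_n\xi_n=F_n^*\lambda_n+J_n^*\zeta_n,\qquad\lambda_n\in\Lambda,\quad\zeta_n\in N_\Theta(z_n),\tag{5}$$
where $\{\zeta_n\}$ is bounded. By (A3), $v_n:=(z_n-\bar z)/t_n\to v$, so $v\in T$.

Along a subsequence, $\lambda_n\to\lambda\in\Lambda$, and then $B^*\zeta_n\to-A^*\lambda$. The operator $B^*$ has closed range and finite-dimensional kernel, so it is bounded below on a closed complement of its kernel. Hence a further subsequence of $\{\zeta_n\}$ converges in norm to some $\zeta$. We have $\zeta\in N$ and $A^*\lambda+B^*\zeta=0$. Since $\langle\zeta_n,v_n\rangle\ge0$ and $\langle\zeta,v\rangle\le0$, we also have $\langle\zeta,v\rangle=0$. Thus $(\lambda,\zeta)\in M(p,u)$.

Put $h=F'(p,u)^*\lambda+J'(p,u)^*\zeta$. By (5) and (A3),
$$\eta_n:=\frac{A^*\lambda_n+B^*\zeta_n}{t_n}\to\xi-h.$$
Let $d\in\Gamma(p,u)$, and take $d_n$ from Lemma 4.1. For large $n$,
$$t_n\langle\eta_n,d_n\rangle=\langle\lambda_n,Ad\rangle+\langle\zeta_n,Bd_n\rangle\le0.$$
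Therefore $\langle\xi-h,d\rangle\le0$, which proves $\xi\in h+\Gamma(p,u)^\circ$.

We now prove (4) for each element of the right side of (3); this also gives the inclusion $\supset$. Fix $(\lambda,\zeta)\in M(p,u)$, $t_n\downarrow0$, and $p_n\to p$, and define $h$ as above. The polar in $X$ of the convex cone $A^*C^*+B^*(N\cap v^\perp)$ is $\Gamma(p,u)$. The bipolar theorem and reflexivity give
$$\Gamma(p,u)^\circ=\operatorname{cl}\big(A^*(\operatorname{int}C^*)+B^*(N\cap v^\perp)\big).\tag{6}$$
The limits of sequences $(u_n,\xi_n)$ satisfying (4) form a lower limit of sets, which is closed. It therefore suffices to treat
$$\xi=h+A^*\mu+B^*\zeta',\qquad\mu\in\operatorname{int}C^*,\quad\zeta'\in N\cap v^\perp.$$

Consider the face
$$\Theta'=\{z\in\Theta\mid\langle\zeta,z-\bar z\rangle=\langle\zeta',z-\bar z\rangle=0\}.$$
By (2), $T_{\Theta'}(\bar z)=T\cap\ker\zeta\cap\ker\zeta'$. This cone contains $v$ and $T\cap-T$. By (A4), the image of $R_{\Theta'}(\bar z)$ in the finite-dimensional space $Z/BX$ is dense. Being convex, it is the whole space. Hence $BX-R_{\Theta'}(\bar z)=Z$.

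Since $v\in T_{\Theta'}(\bar z)$ and $\Theta'$ is convex,
$$\operatorname{dist}\big(g(\bar p+t_np_n,\bar x+t_nu),\Theta'\big)=o(t_n).$$
Lemma 2.2 now gives $u_n\to u$ with $z_n\in\Theta'$ for large $n$. Both $\zeta$ and $\zeta'$ are normal to $\Theta$ at every point of $\Theta'$, and $\lambda+t_n\mu\in\operatorname{int}C^*$. Consequently (4) holds with
$$\xi_n=\frac{F_n^*(\lambda+t_n\mu)+J_n^*(\zeta+t_n\zeta')}{t_n(1+t_n\langle\mu,e\rangle)}.$$
Since $A^*\lambda+B^*\zeta=0$, we have $\xi_n\to\xi$. The statement about $D^SQ$ follows from Lemma 2.1. $\square$

**Remark 4.1** The first half of the proof uses no bound on $\|\lambda_n-\lambda\|/t_n$. This is possible because $Ad_n$ equals $Ad$ exactly. If we knew only that $Ad_n\to Ad$, the term $\langle\lambda_n,Ad_n-Ad\rangle/t_n$ would be uncontrolled.

## 5 $S$-derivative of the solution mapping for parametric vector equilibrium problems

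We now pass from $Q$ to $E$. Let $\mathcal L(p)$ be the set of all $u\in DK(\bar p,\bar x)(p)$ for which some $(\lambda,\zeta)\in M(p,u)$ satisfies
$$\langle\lambda,F'(p,u)d\rangle+\langle\zeta,J'(p,u)d\rangle\ge0\qquad\forall d\in\Gamma(p,u).\tag{7}$$
This set depends only on $C$, $T$, $A$, $B$, and the derivatives in (A3).

**Definition 5.1** Let $\hat x\in E_w(\bar p)$. We call $E$ *graph regular* at $\hat x$ if there is $\kappa>0$ such that
$$\operatorname{dist}((p,x),\operatorname{gph}E)\le\kappa\|\xi\|$$
for all $(p,x,\xi)\in\operatorname{gph}Q_+$ near $(\bar p,\hat x,0)$. We call $E$ *residually regular* at $\hat x$ if the stronger bound $\operatorname{dist}(x,E(p))\le\kappa\|\xi\|$ holds for these triples.

Residual regularity is Robinson metric regularity with $Q$ in place of $V$. The following is our main result.

**Theorem 5.1** *Let $\bar x\in E(\bar p)$, and assume (A1)–(A4).*

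(i) *For every $p\in P$, one has $DE(\bar p,\bar x)(p)\subset DE_w(\bar p,\bar x)(p)\subset\mathcal L(p)$.*

(ii) *If $E$ is graph regular at $\bar x$, then both inclusions are equalities, $E$ and $E_w$ are proto-differentiable at $(\bar p,\bar x)$, and*
$$D^SE(\bar p,\bar x)(p)=\mathcal L(p)\qquad\forall p\ne0.\tag{8}$$
*If $E$ is residually regular at $\bar x$, then both mappings are semi-differentiable there.*

(iii) *If $E$ is graph regular at every point of $E_w(\bar p)$ and bounded near $\bar p$, then*
$$D^SE(\bar p,\bar x)(0)=\mathcal L(0)\cup\mathbb R_+\big(E_w(\bar p)-\bar x\big).\tag{9}$$

*Proof* By (3), $u\in\mathcal L(p)$ if and only if $0\in DQ(\bar p,\bar x,0)(p,u)$. Thus (i) follows from Proposition 2.1(i).

For (ii), let $u\in\mathcal L(p)$, $t_n\downarrow0$, and $p_n\to p$. Theorem 4.1 gives $u_n\to u$ and $\xi_n\to0$ satisfying (4). By graph regularity, the point $(\bar p+t_np_n,\bar x+t_nu_n)$ has distance at most $\kappa t_n\|\xi_n\|=o(t_n)$ from $\operatorname{gph}E$. Hence there are $(p_n',u_n')\to(p,u)$ with
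$$\bar x+t_nu_n'\in E(\bar p+t_np_n')\quad\text{for large }n.$$
Under residual regularity we may take $p_n'=p_n$. Together with (i) and Lemma 2.1, this proves (ii).

For (iii), Proposition 2.1 and compactness of $\Lambda$ give $E^\sharp\subset E_w(\bar p)$. Conversely, if $\hat x\in E_w(\bar p)$, then $0\in\operatorname{cl}Q_+(\bar p,\hat x)$, so graph regularity gives $\hat x\in E^\sharp$. Now apply Lemma 2.1 and (ii). $\square$

**Remark 5.1** We include the constraint $x\in K(p)$ in the definition of $Q$ because $K$ and $Q$ cannot in general be differentiated separately; compare the proto-differentiability hypotheses in [19]. The proof of [5, Theorem 5.1] uses one sequence of scales for both mappings. If regularity relative to $K$ is required only at feasible points, the resulting formula can fail.

To see this, let $\phi(p)=|p|\sin\log|p|$ with $\phi(0)=0$, and let $\phi^\pm$ be its positive and negative parts. In the notation of [5], take $K(p)=[0,\phi^+(p)]$, $Q(p,x)=[0,\phi^-(p)]$, and $r(p,x)=x$. Then $E\equiv\{0\}$, and the hypotheses hold at the origin. However, $1\in D^SK(0,0)(1)$ and $1\in D^SQ(0,0,0)(1,1)$.

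We next give three sufficient conditions for regularity. The third shows that, for bounded feasible sets and strictly positive weights, our regularity hypothesis follows from that of [5].

**Theorem 5.2** *Assume (A1) and (A2). Let $\hat x\in E_w(\bar p)$ and $\hat A=F(\bar p,\hat x)$.*

(i) *Suppose that for each $\hat\lambda\in\Lambda(\hat x)$ there are $\alpha>0$ and $\rho\ge0$ such that*
$$\big\langle\lambda,(F(p,x')-F(p,x))(x'-x)\big\rangle+\rho\operatorname{dist}\big(\hat A(x'-x),-C\big)^2\ge\alpha\|x'-x\|^2\tag{10}$$
*for all $\lambda\in C^*$ near $\hat\lambda$, $p$ near $\bar p$, and $x,x'\in K(p)$ near $\hat x$. Then $E$ is residually regular at $\hat x$.*

(ii) *Suppose that $P=P_0\times X^*$, that $f((p_0,q),x,y)=f_0(p_0,x,y)-\langle q,y-x\rangle e$, and that $g$ does not depend on $q$. Then $E$ is graph regular at $\hat x$.*

(iii) *Suppose that $K$ is bounded near $\bar p$ and $\Lambda(\hat x)\subset\Lambda_+$. Suppose also that there are $\kappa,\gamma>0$ such that $\operatorname{dist}(x,E(p))\le\kappa\operatorname{dist}(0,V(p,x))$ for all $(p,x)\in\operatorname{gph}K$ near $(\bar p,\hat x)$ with $\operatorname{dist}(0,V(p,x))<\gamma$. Then $E$ is residually regular at $\hat x$.*

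*Proof* (i) If not, there are $(p_n,x_n,\xi_n)\to(\bar p,\hat x,0)$ with weights $\lambda_n\in\Lambda_+$ such that
$$\operatorname{dist}(x_n,E(p_n))>n\|\xi_n\|.\tag{11}$$
By Proposition 2.1(ii), we may assume $\lambda_n\to\hat\lambda\in\Lambda(\hat x)$. Take the corresponding $\alpha$ and $\rho$. Let $\Pi$ be the projection onto $C^*$, so that $\langle\Pi y,y\rangle=\operatorname{dist}(y,-C)^2$.

We shift the weight as in the augmented Lagrangian method. For $\delta>0$, let $W=\{x\in K(p_n)\mid\|x-x_n\|\le\delta\}$. For $y\in Y$ with $\|y\|\le\delta\|\hat A\|$, put
$$\lambda(y)=\lambda_n+\rho\Pi y,\qquad S_y(x)=F(p_n,x)^*\lambda(y)+\rho\hat A^*\big(\hat A(x-x_n)-y\big).$$
Fix $\delta$ so small that, for all large $n$, inequality (10) holds on $W$ for every $\lambda(y)$, the mapping $F(p_n,\cdot)$ is bounded on $W$, and
$$\rho\|\hat A\|\,\|F(p_n,x)-\hat A\|\le\alpha/2\qquad\forall x\in W.$$

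The operator $S_y$ is continuous and strongly monotone on $W$ with modulus $\alpha$. By [20, Chap. III], there is a unique $x(y)\in W$ with $-S_y(x(y))\in N_W(x(y))$. Since $S_y(x)$ is Lipschitz in $y$ uniformly on $W$, so is $x(y)$. Brouwer's theorem gives $y$ with $y=\hat A(x(y)-x_n)$.

Put $x'=x(y)$ and $d=x'-x_n$. Then $-F(p_n,x')^*\lambda(y)\in N_W(x')$. Testing at $x_n$ and using (10) with $\lambda_n$, we obtain
$$\begin{aligned}
0&\ge\langle\lambda_n,F(p_n,x')d\rangle+\rho\langle\Pi\hat Ad,F(p_n,x')d\rangle\\
&\ge\langle\lambda_n,F(p_n,x')d\rangle+\rho\operatorname{dist}(\hat Ad,-C)^2-\tfrac\alpha2\|d\|^2\\
&\ge\langle\lambda_n,F(p_n,x_n)d\rangle+\tfrac\alpha2\|d\|^2\\
&\ge-\|\xi_n\|\|d\|+\tfrac\alpha2\|d\|^2.
\end{aligned}$$
Thus $\|d\|\le2\|\xi_n\|/\alpha<\delta$ for large $n$, and so $N_W(x')=N_{K(p_n)}(x')$. Since $\lambda(y)\in\operatorname{int}C^*$, normalizing it gives $0\in Q_+(p_n,x')$. Hence $x'\in E(p_n)$, which contradicts (11).

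(ii) If $\xi\in Q_+((p_0,q),x)$, then $0\in Q_+((p_0,q+\xi),x)$. Hence $x\in E(p_0,q+\xi)$.

(iii) By Proposition 2.1(ii) and compactness, there is $\beta>0$ such that every weight $\lambda$ of a triple $(p,x,\xi)$ near $(\bar p,\hat x,0)$ satisfies $\langle\lambda,c\rangle\ge\beta\|c\|$ for all $c\in C$. Minimize $\langle\lambda,f(p,x,\cdot)\rangle$ over the nonempty, bounded, closed, convex set $\{y\in K(p)\mid f(p,x,y)\in-C\}$. A minimizer $y$ exists, and $z=f(p,x,y)$ belongs to $V(p,x)$. Moreover,
$$\beta\|z\|\le-\langle\lambda,z\rangle\le-\langle\lambda,F(p,x)(y-x)\rangle\le\|\xi\|\operatorname{diam}K(p).$$
Thus $\operatorname{dist}(0,V(p,x))=O(\|\xi\|)$, and the assertion follows. $\square$

**Remark 5.2** Suppose that $\nabla_xF$ exists and is continuous, and put $q(d)=\langle\hat\lambda,(\nabla_xF(\bar p,\hat x)d)d\rangle$. Then (10) holds if, for some $\beta>0$, one has $q(d)\ge\beta\|d\|^2$ whenever $\hat Ad\in-C$.

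This is a Finsler-type argument. Suppose that unit vectors $d_k$ satisfy $q(d_k)+k\operatorname{dist}(\hat Ad_k,-C)^2<\beta/2$. Along a subsequence, $\hat Ad_k\to y\in(-C)\cap\hat AX$. An $o(1)$ correction of $d_k$ then has image $y$, which contradicts the assumption on $q$. So $q(d)+\rho\operatorname{dist}(\hat Ad,-C)^2\ge\frac\beta2\|d\|^2$ for some $\rho$ and all $d$, and the mean value theorem gives (10).

For strongly monotone problems, no regularity hypothesis on $E$ remains.

**Corollary 5.1** *Let $\bar x\in E(\bar p)$, and assume (A1)–(A4). Suppose that there is $\alpha>0$ such that*
$$\big\langle\lambda,(F(p,x')-F(p,x))(x'-x)\big\rangle\ge\alpha\|x'-x\|^2\tag{12}$$
*for all $\lambda\in\Lambda$, $p$ near $\bar p$, and $x,x'\in K(p)$. Then $E$ is semi-differentiable at $(\bar p,\bar x)$, and (8) and (9) hold.*

*Proof* Theorem 5.2(i) applies with $\rho=0$ at every point of $E_w(\bar p)$. It remains to prove boundedness. By Lemma 2.2, choose $y_p\in K(p)$ with $y_p\to\bar x$ as $p\to\bar p$. If $x\in E(p)$ and $\lambda$ is a weight of $(p,x,0)$, then (12) gives
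$$\alpha\|y_p-x\|^2\le\langle\lambda,F(p,y_p)(y_p-x)\rangle.$$
Hence $E$ is bounded near $\bar p$. $\square$

**Corollary 5.2** *In Corollary 5.1, let $Z=X$ and $g(p,x)=x$, so that $K(p)\equiv\Theta$. For $\lambda\in\Lambda(\bar x)$, put $T_\lambda=T\cap\ker(A^*\lambda)$. For $\mu\in C^*$, let $u(p,\lambda,\mu)$ be the unique solution of*
$$u\in T_\lambda,\qquad\langle F'(p,u)^*\lambda+A^*\mu,w-u\rangle\ge0\quad\forall w\in T_\lambda.\tag{13}$$
*Then, for every $p\in P$,*
$$DE(\bar p,\bar x)(p)=\mathcal L(p)=\operatorname{cl}\{u(p,\lambda,\mu)\mid\lambda\in\Lambda(\bar x),\ \mu\in C^*\}.\tag{14}$$

*Proof* Hadamard derivatives are continuous, and (12) makes $F'(p,\cdot)^*\lambda$ strongly monotone on $T$. So (13) has a unique solution. Note that $(\lambda,\zeta)\in M(p,u)$ means $\lambda\in\Lambda(\bar x)$, $\zeta=-A^*\lambda$, and $u\in T_\lambda$.

Let $u\in\mathcal L(p)$, with $\lambda$ as in (7). By (6), there are $\mu_k\in C^*$ and $\zeta_k\in N\cap u^\perp$ such that
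$$\varepsilon_k:=F'(p,u)^*\lambda+A^*\mu_k+\zeta_k\to0.$$
Thus $u$ solves (13) with $A^*\mu$ replaced by $A^*\mu_k-\varepsilon_k$. Strong monotonicity gives $\|u-u(p,\lambda,\mu_k)\|\le\|\varepsilon_k\|/\alpha\to0$.

Conversely, let $u=u(p,\lambda,\mu)$ and $\eta=F'(p,u)^*\lambda+A^*\mu$. Then $\eta\ge0$ on $T_\lambda$ and $\langle\eta,u\rangle=0$. By (2), there are $u_n\in R_\Theta(\bar x)$ that converge to $u$ and are annihilated by $\eta$ and $A^*\lambda$. Choose $t_n\downarrow0$ with $z_n=\bar x+t_nu_n\in\Theta$.

For $d\in\Gamma(p,u)$, take $d_n$ from Lemma 4.1. Since $d_n\in R_\Theta(z_n)$, we can write $d_n=w_n-\sigma_nu_n$ with $w_n\in T$ and $\sigma_n\ge0$. Then
$$0\le\langle\lambda,Aw_n\rangle=\langle\lambda,Ad\rangle\le0,$$
so $w_n\in T_\lambda$ and $\langle\eta,d_n\rangle=\langle\eta,w_n\rangle\ge0$. It follows that
$$\langle\lambda,F'(p,u)d\rangle=\langle\eta,d\rangle-\langle\mu,Ad\rangle\ge0.$$
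Hence $u\in\mathcal L(p)$. Finally, $\mathcal L(p)=DE(\bar p,\bar x)(p)$ is closed. $\square$

For $m=1$, the functional $A^*\mu$ vanishes on $T_\lambda$, and (14) is the formula of Mignot and Haraux. For $m\ge2$, Corollary 5.2 applies, for instance, to vector variational inequalities with $m$ coercive linear elliptic operators and two obstacles in $H_0^1(\Omega)$.

In the examples below, $P=X=Z$, $K(p)\equiv\Theta$, $(\bar p,\bar x)=(0,0)$, and $f(p,x,y)=\varphi(p,y)-\varphi(p,x)$. In the first two, $C=\mathbb R^2_+$, $e=(1,1)$, and
$$\varphi_1(p,y)=\tfrac12\|y\|^2+\langle a-p,y\rangle,\qquad\varphi_2(p,y)=\varphi_1(p,y)+\langle b,y\rangle.$$
Then (12) holds, $F'(p,u)^*\lambda=u-p$, and $E(p)=E_w(p)$ consists of the projections of $p-a-sb$ onto $\Theta$, for $0\le s\le1$.

**Example 5.1** Let $X=L^2(0,2)$ and $\Theta=L^2_+$. Take $a(\omega)=\omega\mathbf 1_{(0,1)}(\omega)$ and $b=\mathbf 1_{(1,2)}-\mathbf 1_{(0,1)}$. Then $\Lambda(0)=\{(1,0)\}$, and Corollaries 5.1 and 5.2 give
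$$\begin{aligned}
D^SE(0,0)(p)&=\{\mathbf 1_{(1,2)}(p-\sigma)^+\mid\sigma\ge0\}\cup\{0\}\qquad(p\ne0),\\
D^SE(0,0)(0)&=\{\omega\mapsto\tau(s-\omega)^+\mid\tau\ge0,\ 0\le s\le1\}.
\end{aligned}$$
In contrast, $DE(0,0)(0)=\{0\}$.

Suppose that $p$ is not essentially bounded above on $(1,2)$. The difference quotients of solutions on that interval have the form $(p_n-s_n/t_n)^+$. Hence every sequence realizing $0\in DE(0,0)(p)$ has $s_n/t_n\to\infty$. The weights therefore cannot be chosen to vary at a linear rate, and the closure in (14) is needed.

Regularity with respect to $V$ also fails. Let $\psi=\mathbf 1_{(1,3/2)}-\mathbf 1_{(3/2,2)}$, $p=t\mathbf 1_{(1,2)}$, and $x=p+t\psi\in\Theta$, where $t>0$. Every element of $E(p)$ is constant on $(1,2)$, so $\operatorname{dist}(x,E(p))\ge t$. But $p\in E(p)$, so $f(p,x,p)=-\frac{t^2}2(1,1)$ belongs to $V(p,x)$. Thus the error bounds assumed in [5, 7] do not hold.

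The next example shows that stable polyhedricity cannot be replaced by (2), although (2) suffices in the scalar theorem.

**Example 5.2** Let $X=\mathbb R^3$ and $\Theta=\{x\mid x_3\ge(x_1^2+x_2^2)^{1/2}\}$. Since $R_\Theta(0)=T_\Theta(0)$, condition (2) holds at $0$ for every $L$. Take $a=(-1,0,1)$ and $b=(0,-1,0)$.

For small $s>0$, put $r=(1+s^2)^{1/2}$ and $t=(r-1)/2$. Projecting $ta-a-(1-t)sb=(1-t)(1,s,-1)$ onto $\Theta$ gives
$$t(1-t)(1/r,s/r,1)\in E(ta).$$
Hence $u=(1,0,1)\in D^SE(0,0)(a)$. However, $Au=0$, so $-u\in\Gamma(a,u)$, and $\langle u-a,-u\rangle=-2$. Thus $u\notin\mathcal L(a)$.

The last example shows that the assumption $\dim Y<\infty$ cannot be dropped.

**Example 5.3** Let $X=L^2(0,1)$, $\Theta=L^2_+$, $Y=\mathbb R\times X$, $C=\{(\tau,w)\mid\tau\ge\|w\|\}$, and $e=(1,0)$. Put
$$\varphi(p,y)=\Big(\tfrac12\|y-p\|^2,\ y-\int_0^1y\Big).$$
Conditions (A1)–(A4) and (12) hold.

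For $0<t<1/2$, the function $w_t=t\mathbf 1-\mathbf 1_{(0,t)}$ has mean zero and norm less than $1$. So the weight $(1,-w_t)$ is strictly positive on $C\setminus\{0\}$, and
$$(t\mathbf 1+w_t)^+=2t\mathbf 1_{(t,1)}\in E(t\mathbf 1).$$
Hence $u=2\cdot\mathbf 1\in D^SE(0,0)(\mathbf 1)$. But $d=-\mathbf 1$ belongs to $\Gamma(\mathbf 1,u)$, and the left side of (7) equals $-1$ for every $\lambda\in\Lambda$. Thus $u\notin\mathcal L(\mathbf 1)$.

## 6 Conclusion

For convex vector equilibrium problems with finitely many criteria that satisfy (A1)–(A4), we have computed the $S$-derivative of the solution mapping in nonzero directions under a residual error bound. Strong monotonicity implies this bound and also yields the formula in the zero direction. The proofs rest on stable polyhedricity, which holds for pointwise bounds and removes any need to control the scalarizing weights. We have not treated nonconvex problems, degenerate nonlinear constraints, or the derivative of the gap function $V$ itself.

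## References

1. Tanino, T.: Sensitivity analysis in multiobjective optimization. J. Optim. Theory Appl. **56**, 479–499 (1988)
2. Shi, D.S.: Contingent derivative of the perturbation map in multiobjective optimization. J. Optim. Theory Appl. **70**, 385–396 (1991)
3. Chuong, T.D.: Derivatives of the efficient point multifunction in parametric vector optimization problems. J. Optim. Theory Appl. **156**, 247–265 (2013)
4. Li, S.J., Li, M.H.: Sensitivity analysis of parametric weak vector equilibrium problems. J. Math. Anal. Appl. **380**, 354–362 (2011)
5. Deng, X., Zhao, W.: $S$-derivative of perturbed mapping and solution mapping for parametric vector equilibrium problems. J. Inequal. Appl. (2021)
6. Luc, D.T., Soleimani-damaneh, M., Zamani, M.: Semi-differentiability of the marginal mapping in vector optimization. SIAM J. Optim. **28**, 1255–1281 (2018)
7. Bao, N.X.D., Cao, T.H.: Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints. arXiv:2606.28965 (2026)
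8. Gfrerer, H., Mordukhovich, B.S.: Second-order variational analysis of parametric constraint and variational systems. arXiv:1711.07082 (2017)
9. Benko, M.: On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping. arXiv:1910.13309 (2019)
10. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
11. Haraux, A.: How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. J. Math. Soc. Jpn. **29**, 615–631 (1977)
12. Christof, C., Wachsmuth, G.: Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. arXiv:1711.02720 (2017)
13. Wachsmuth, G.: A guided tour of polyhedric sets: basic properties, new results on intersections and applications. J. Convex Anal. **26**, 153–188 (2019)
14. Wachsmuth, G.: No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints. arXiv:1902.07750 (2019)
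15. Penot, J.-P.: Differentiability of relations and differential stability of perturbed optimization problems. SIAM J. Control Optim. **22**, 529–551 (1984)
16. Rockafellar, R.T.: Proto-differentiability of set-valued mappings and its applications in optimization. Ann. Inst. Henri Poincaré, Anal. Non Linéaire **6** (suppl.), 449–482 (1989)
17. Robinson, S.M.: Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
18. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
19. Durea, M., Strugariu, R.: Calculus of tangent sets and derivatives of set valued maps under metric subregularity conditions. arXiv:1107.0203 (2011)
20. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
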